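# Cluster-Size Thresholds for Distribution-Free Estimation in Logistic and Poisson Random-Intercept Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the clusters must be for $g^{1/2}$-consistent estimation in a random-intercept model with $g$ clusters when the random-effect distribution is unknown. The covariates are bounded and the cluster sizes diverge. For the between-cluster slopes we construct an estimator that needs no moment or smoothness condition and attains the information bound of the model in which the latent cluster levels are observed. It needs no rate restriction in Poisson models, and cluster sizes of order $\log g$ in logistic models. This order is necessary when the linear predictors of two treatment groups are separated. For a two-arm trial with cluster size $m$ and log odds ratio at most $B<\log 81$ in absolute value, the sharp threshold is $m=\log g/\{4\log\coth(B/8)\}$. In contrast, if only a fixed number of moments is assumed, Gaussian maximum likelihood and restricted maximum likelihood in this trial require $\log m$ to grow as a power of $g$. For the variance component, every estimator requires such growth, and we find the exact power for equal cluster sizes.

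## 1. Introduction

Generalized linear mixed models (GLMMs) are nearly always fitted with normal random effects, although there is seldom a scientific reason for this choice. The consequences have long been debated [12, 16, 17]. Within-cluster coefficients can be protected by conditioning on the cluster totals [1, 11]. Conditioning removes all information about between-cluster coefficients, such as the treatment effect in a cluster randomized trial. Identifiability and consistency with a nonparametric mixing distribution are studied in [6].

Large clusters suggest another route. Jiang, Wand and Bhaskaran [14] derive the limiting distribution of the maximum likelihood (ML) estimator for normal random effects when both the number and the sizes of the clusters diverge. For linear mixed models, Lyu and Welsh [15] need only moment conditions and no restriction on the relative rates. Gao, Mo and Lyu [10] state the same conclusion for ML and restricted maximum likelihood (REML) in GLMMs. However, their Condition A2 assumes that the Gaussian working score is unbiased, and their Condition A3 confines the linear predictors to a compact set. Both restrict the random-effect distribution beyond its moments. It remains to determine whether any estimator can dispense with both distributional assumptions and rate restrictions and, if not, which rates are needed.

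The closest results concern panel data. Misspecified random-effect likelihoods generally have a bias of order $1/m$ for cluster size $m$ [2], and corrections of fixed order allow $g$ to grow as a power of $m$ [5]. Exponentially small biases and identified sets are known for average effects [3, 7, 8]. We take from this literature the idea of using approximately valid moment conditions [9]. In its fixed-effect models, however, the intercept may depend arbitrarily on the covariates, so between-cluster coefficients are not identified at all.

Let $y_{ij}$, $j=1,\ldots,m_i$, be the responses in cluster $i=1,\ldots,g$. Write $n=\sum_i m_i$, $m_L=\min_i m_i$, $m_U=\max_i m_i$ and $\Lambda(u)=e^u/(1+e^u)$. Given the random effects, the responses are independent, and are either Bernoulli with mean $\Lambda(\eta_{ij})$ or Poisson with mean $e^{\eta_{ij}}$, where
$$
\eta_{ij}=o_{ij}+\alpha_i,\qquad o_{ij}=x_i^\top\beta+w_{ij}^\top\gamma. \tag{1}
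$$
Here $x_i$ and $w_{ij}$ are the between- and within-cluster covariates, and we call $o_{ij}$ the offset. The $\alpha_i$ are independent with an unknown common distribution $F$, which absorbs the intercept.

We make three contributions. First, we estimate $\beta$ efficiently for every $F$ as soon as $m_L$ exceeds a multiple of $\log g$. In Poisson models, and in logistic models that have only between-cluster covariates and satisfy an overlap condition, $m_L\to\infty$ suffices. Second, we show that the logarithm is necessary for separated logistic designs. In a two-arm trial we find the exact exponential rate at which the identified set shrinks and, for odds ratios between $1/81$ and $81$, the exact constant in the threshold. Third, we show that under moment assumptions alone, exponentially large clusters are needed by ML and REML in that trial, and by every estimator of the variance component.

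Section 2 states the results, Section 3 constructs the estimator, and Section 4 discusses open questions. All proofs are in the Appendix.

## 2. Asymptotic Results

A dot denotes a true parameter value. An estimator is *$g^{1/2}$-consistent* on a family of models if its error is $O_p(g^{-1/2})$ under each fixed member. No uniformity is required, which makes the impossibility results stronger.

Let $I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and let $I(F)=\infty$ otherwise. Let $\mathcal M_q$ be the set of distributions with a finite $q$th absolute moment. For $0<\epsilon<1$, let $\mathcal N_\epsilon$ be the set of $F$ with $\|dF/d\Phi-1\|_\infty<\epsilon$, where $\Phi$ is the standard normal distribution.

**Condition D**

1. $g\to\infty$ and $m_L\to\infty$. The covariates are nonrandom, uniformly bounded and of fixed dimension. The parameter $(\dot\beta,\dot\gamma)$ lies in a known compact convex set $\mathcal B\times\mathcal G$, on which $|o_{ij}|\le\Delta$.
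2. $\Sigma_g=g^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)^\top$ converges to a positive definite matrix $\Sigma$.
3. If $\gamma$ is present, the eigenvalues of $g^{-1}\sum_i m_i^{-1}\sum_j(w_{ij}-\bar w_i)(w_{ij}-\bar w_i)^\top$ are bounded away from zero.

The next condition says that the offsets leave no gaps.

**Condition O.** There are no within-cluster covariates. Let $L=\lfloor g^{2/3}\rfloor$, let $u_l$ be the $\lceil lg/L\rceil$th smallest of the $x_i^\top\beta$, and let $u_0$ be the smallest. For some constant $C$, all $\beta\in\mathcal B$ and all $1\le l\le L$,
$$
u_l-u_{l-1}\le C/\min(l,L+1-l).
$$

**Theorem 1.** *Assume Condition D and one of the following:*

*(a) the model is Poisson;*

*(b) the model is logistic and $\liminf m_L/\log g>1/\{2\log(1+e^{-\Delta})\}$;*

*(c) the model is logistic and Condition O holds.*

*There is an estimator $\hat\beta$, not depending on $F$, such that for every parameter value and every distribution $F$,*
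$$
g^{1/2}(\hat\beta-\dot\beta)\overset{D}{\longrightarrow}N\{0,\ I(F)^{-1}\Sigma^{-1}\}. \tag{2}
$$
*When $I(F)=\infty$, the limit is zero.*

**Theorem 2.** *Assume Condition D in the logistic model, with $x_{i1}\in\{0,1\}$. Let $U_0,U_1$ be disjoint compact intervals. Suppose that $o_{ij}\in U_{x_{i1}}$ for all $i,j,g$ as $\beta_1$ ranges over an open interval, the other coefficients being fixed. There is a $c>0$, depending only on $U_0,U_1$, such that if $\liminf m_U/\log g<c$, then for no $\epsilon$ is there an estimator of $\beta_1$ that is $g^{1/2}$-consistent for all these parameter values and all $F\in\mathcal N_\epsilon$.*

By the *two-arm trial* we mean the logistic model with $g/2$ clusters at each of $x_i=\pm1/2$, a common cluster size $m\to\infty$, no within-cluster covariates and $\mathcal B=[-B,B]$. The identified set $\mathcal I_m(\dot\beta,F)$ consists of the $\beta'\in\mathcal B$ such that, for some $F'$, the models $(\beta',F')$ and $(\dot\beta,F)$ give the same distribution of the data. Put
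$$
c_B=\frac{1}{4\log\coth(B/8)}.
$$

**Theorem 3.** *Consider the two-arm trial.*

*(a) If $0<|\dot\beta|<B$ and $F$ has an almost everywhere positive density, then*
$$
\lim_{m\to\infty}\{\operatorname{diam}\mathcal I_m(\dot\beta,F)\}^{1/m}=\tanh^2(\dot\beta/8).
$$

*(b) If $\liminf m/\log g<c_B$, then for no $\epsilon$ is there an estimator of $\beta$ that is $g^{1/2}$-consistent on $\mathcal B\times\mathcal N_\epsilon$.*

*(c) If $B<\log 81$ and $\liminf m/\log g>c_B$, there is an estimator satisfying (2) for all $\dot\beta\in\mathcal B$ and all $F$.*

For ML and REML, the working model is $\alpha_i\sim N(\mu,\sigma^2)$. Call $(\hat\mu,\hat\beta,\hat\sigma^2)$ a *Gaussian profile estimator* if, whenever it is finite with $\hat\sigma^2>0$, the pair $(\hat\mu,\hat\beta)$ maximizes the working likelihood over $\mathbb R^2$ at $\hat\sigma^2$. Both estimators in [10] have this form.

**Theorem 4.** *In the two-arm trial, let $\dot\beta\ne0$, $q\ge4$ and $\liminf g^{-1/(2q)}\log m=0$. For every Gaussian profile estimator there is a nondegenerate $F\in\mathcal M_q$ under which*
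$$
g^{1/2}|\hat\beta-\dot\beta|+|\hat\mu|+|\log\hat\sigma^2| \tag{3}
$$
*is not $O_p(1)$.*

**Theorem 5.** *Assume Condition D in either model. Let $q\ge4$, and let $\sigma_F^2$ and $\mu_{4,F}$ be the variance and fourth central moment of $F$.*

*(a) If $\liminf g^{-1/(2q-4)}\log m_L>0$, there is an estimator such that $g^{1/2}(\hat\sigma^2-\sigma_F^2)\overset{D}{\longrightarrow}N(0,\mu_{4,F}-\sigma_F^4)$ for every $F\in\mathcal M_q$.*

*(b) If $\liminf g^{-1/(2q-4)}\log n=0$, no estimator of $\sigma_F^2$ is $g^{1/2}$-consistent on $\mathcal M_q$, even when $\dot\beta$ and $\dot\gamma$ are known.*

Several remarks help to interpret these theorems.

1. Suppose that the latent levels $x_i^\top\dot\beta+\alpha_i$ were observed and that $F$ were known up to location. The information for $\beta$ would be $I(F)\Sigma$, so (2) attains the bound of this more informative experiment. The corresponding covariance in [10] is $\sigma_F^2\Sigma^{-1}$. For nondegenerate $F$ we have $I(F)^{-1}\le\sigma_F^2$, with equality only under normality.

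2. Whether a rate restriction is needed can depend on the parameter. Let $x_i$ consist of a treatment indicator and a covariate equally spaced over $[0,1]$ within each of two equal arms. If $\mathcal B\subset\{|\beta_1|\le\beta_2\}$, Condition O holds and no restriction is needed. If $\mathcal B$ has an interior point with $\beta_1>\beta_2>0$, Theorem 2 applies, and the order $\log g$ is necessary and sufficient.

3. Theorems 2 and 3(b) hold arbitrarily close to the normal distribution, so heavy tails play no part in them. Theorems 4 and 5 have a different cause, namely rare clusters in which all responses are zero.

4. Take equal cluster sizes and $4+\delta$ moments, as assumed in [10]. By Theorem 5, the limiting distribution given there for the variance component is attainable for all such $F$ if and only if $\liminf g^{-1/(4+2\delta)}\log m>0$. Conditions A2 and A3 of [10] therefore cannot both be dropped, whichever estimator is used.

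## 3. Interpreting and using the results

The estimator never predicts the individual random effects. It uses bounded statistics $T_{ik}(\beta,\gamma)$ whose conditional means at the true parameter are very nearly $p(\alpha_i)^k$. Here $p=\Lambda$ in the logistic model and $p(a)=\exp(-e^a)$ in the Poisson model.

In the Poisson model, let $S_i=\sum_jy_{ij}$ and $M_i=\sum_je^{o_{ij}}$, and take
$$
T_{ik}=(1-k/M_i)_+^{S_i}. \tag{4}
$$

In the logistic model we adapt von Neumann's device for removing the bias of a coin [19]. Draw independent $y_{ij}^*\sim\text{Bernoulli}\{\Lambda(o_{ij})\}$. Examine the pairs $(y_{ij},y_{ij}^*)$ in a uniformly random order, stopping at the $k$th discordant pair. Set
$$
T_{ik}=P^*(k\text{ discordant pairs are found, and }y_{ij}=1\text{ in all of them}), \tag{5}
$$
where $P^*$ averages over the draws and the order. At the true parameter, a discordant pair has $y_{ij}=1$ with probability $\Lambda(\alpha_i)$, whatever its covariates.

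Define
$$
\Psi_k(\beta,\gamma)=g^{-1}\sum_i\{(x_i-\bar x)T_{ik}-R_{ik}\}.
$$
The correction $R_{ik}$ is zero except in Theorem 1(c). That case and Theorem 3(c) use modified statistics, given in the Appendix. The estimator has three steps.

1. Let $\hat\gamma$ maximize over $\mathcal G$ the pairwise conditional log-likelihood
$$
g^{-1}\sum_i m_i^{-2}\sum_{j,l}1\{y_{ij}=1,y_{il}=0\}\log\Lambda\{(w_{ij}-w_{il})^\top\gamma\}. \tag{6}
$$
2. Let $\tilde\beta$ minimize $|\Psi_1(\beta,\hat\gamma)|$ over a maximal $g^{-1/2}$-separated subset of $\mathcal B$.
3. Fix $J$. For $k,l\le J$, let $V_{kl}=\operatorname{cov}\{p(\alpha)^k,p(\alpha)^l\}$ and $d_k=E(p^k)'(\alpha)$. Estimate these by replacing each $Ep(\alpha)^l$ by $\bar T_l=g^{-1}\sum_iT_{il}(\tilde\beta,\hat\gamma)$. With $\hat c=(\hat V+J^{-1}\mathrm{Id})^{-1}\hat d$ and $\hat I=\hat c^\top\hat d$, put
$$
\hat\beta_J=\tilde\beta+\hat I^{-1}\Sigma_g^{-1}\sum_{k=1}^J\hat c_k\Psi_k(\tilde\beta,\hat\gamma). \tag{7}
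$$

If an inverse does not exist, we put $\hat\beta_J=\tilde\beta$. In the logistic model, $(p^k)'=kp^k(1-p)$ is a polynomial in $p$. In the Poisson model, $(p^k)'=kp^k\log p$ is continuous on $0\le p\le 1$, and we replace it by uniform polynomial approximations of slowly increasing degree.

Finally, $\hat\beta=\hat\beta_{J_g}$, where $J_g\to\infty$ slowly. Discretizing the preliminary estimator is Le Cam's device, and Step 3 follows the adaptive estimation ideas of [4, 18]. When $I(F)<\infty$, the proof shows that $\hat I\to I(F)$ in probability. Hence $(g\hat I\Sigma_g)^{-1}$ gives asymptotically valid Wald intervals.

The constants in Theorem 3 are small for realistic effects.

| Odds ratio $e^B$ | 2 | 4 | 16 | 64 |
|---|---|---|---|---|
| $\tanh^2(B/8)$ | 0.0075 | 0.029 | 0.111 | 0.228 |
| $c_B$ | 0.102 | 0.142 | 0.228 | 0.338 |

For example, at an odds ratio of 2, each additional unit per cluster asymptotically divides the width of the identified set by about 134 on average.

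## 4. Discussion

In the models studied here, between-cluster slopes can be estimated efficiently without any assumption on the shape of the random-effect distribution, at the cost of at most logarithmically growing clusters. The variance component is much harder, because it depends on tails that the responses barely reveal.

Several questions remain open. For $B\ge\log81$ we determine the order of the threshold but not its constant. Theorems 1(c) and 2 do not exhaust all logistic designs. The limit (2) is pointwise in $F$, and $J_g$ comes from a diagonal argument, so practical use calls for a data-driven choice and a numerical study. Random slopes, and random effects that depend on the covariates, are not covered.

## Appendix: Proofs

We prove the theorems first, and state and prove the four supporting lemmas in Section A.6. The positive constants $C,c$ may change from line to line.

Write $t_i=x_i^\top(\dot\beta-\beta)$, $\mu_k(t)=Ep(\alpha+t)^k$ and
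$$
\psi_k(\beta)=g^{-1}\sum_i(x_i-\bar x)\mu_k(t_i).
$$
By Lemma 1, (2) follows from three properties. They must hold for each fixed $k$ and large $g$, uniformly in $i$, $\beta$, the true parameter and $F$.

- **(P1)** $T_{ik}$ and $R_{ik}$ are bounded functions of the responses in cluster $i$, and are Lipschitz in $\gamma$.
- **(P2)** At $\gamma=\dot\gamma$, $E\{T_{ik}-p(\alpha_i+t_i)^k\}^2+E|R_{ik}|^2\to0$.
- **(P3)** At $\gamma=\dot\gamma$, $E\Psi_k=\psi_k(\beta)+o(|\beta-\dot\beta|+g^{-1/2})$.

### A.1. Proof of Theorem 1

**(a)** For large $g$ we have $M_i\ge 2k$. At $\gamma=\dot\gamma$, the total $S_i$ is conditionally Poisson with mean $M_iv$, where $v=e^{\alpha_i+t_i}$. Thus
$$
E(T_{ik}\mid\alpha_i)=e^{-kv}=p(\alpha_i+t_i)^k,\qquad
\operatorname{var}(T_{ik}\mid\alpha_i)=e^{-2kv}(e^{k^2v/M_i}-1)\le k/M_i.
$$
With $u=k/M_i$, we also have $\partial T_{ik}/\partial\log M_i=S_iu(1-u)^{S_i-1}\in[0,1]$. These facts give (P1)–(P3).

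**(b)** Given the responses, the pairs are discordant independently, each with probability at least $\lambda=\Lambda(-\Delta)$. Whether unit $j$ is examined does not depend on its own pair. Its position is uniform, so it is examined with probability at most
$$
m_i^{-1}\sum_{l\ge0}P\{\operatorname{Bin}(l,\lambda)<k\}=k/(\lambda m_i). \tag{8}
$$
Hence (8) bounds both $|\partial T_{ik}/\partial o_{ij}|$ and the effect on $T_{ik}$ of changing $y_{ij}$. This gives (P1). By the Efron–Stein inequality, it also gives $\operatorname{var}(T_{ik}\mid\alpha_i)\le C/m_i$.

At $\gamma=\dot\gamma$, the conditional odds of the pair $(1,0)$ against $(0,1)$ are $e^{\alpha_i+t_i}$. If $N_i$ is the total number of discordant pairs, then
$$
E(T_{ik}\mid\alpha_i)=\Lambda(\alpha_i+t_i)^kP(N_i\ge k\mid\alpha_i). \tag{9}
$$
Moreover, $P(N_i<k\mid\alpha_i)\le km_L^k\Lambda(\Delta)^{m_L}$, which is $o(g^{-1/2})$ by assumption. This gives (P2) and (P3).

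**(c)** The bias in (9) may now exceed $g^{-1/2}$. We estimate its derivative with respect to the offset without bias, and integrate this derivative across the design.

Let $\nu=\lfloor m_L^{1/2}\rfloor$, and let $T(y_1,\ldots,y_\nu;o)$ be the statistic (5) for $\nu$ units with common offset $o$. Put
$$
D=\partial_oT+\nu y_1(1-y_{\nu+1})\{T(1,y_2,\ldots,y_\nu;o)-T(0,y_2,\ldots,y_\nu;o)\}.
$$
By (8), $D$ is bounded. For independent Bernoulli$\{\Lambda(\eta)\}$ responses, (9) gives
$$
ET=H(o,\eta):=\Lambda(\eta-o)^kP[\operatorname{Bin}\{\nu,\lambda(o,\eta)\}\ge k],
$$
where $\lambda(o,\eta)=\Lambda(\eta)\Lambda(-o)+\Lambda(-\eta)\Lambda(o)\ge\lambda$. Since $T$ is symmetric and $Ey_1(1-y_{\nu+1})=\Lambda'(\eta)$, we have $ED=(\partial_o+\partial_\eta)H$.

The difference $H-\Lambda(\eta-o)^k$ and its first two derivatives are $O\{\nu^{k+2}\Lambda(\Delta)^\nu\}$, uniformly in $|o|\le\Delta$ and $\eta\in\mathbb R$. In particular, $ED\to0$ uniformly.

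Let $T_{ik}$ and $D_{ik}$ be the averages of $T$ and $D$, at $o_i=x_i^\top\beta$, over $\lfloor m_i/(\nu+1)\rfloor$ disjoint groups of units in cluster $i$. The number of groups diverges. So (P1) and (P2) hold with $R_{ik}=a_iD_{ik}$ for any bounded nonrandom vectors $a_i$.

Put $e(o)=EH(o,o+\alpha)$, which has bounded first and second derivatives. The derivative bounds above give
$$
ET_{ik}=\mu_k(t_i)-\mu_k(0)+e(o_i)+o(|\beta-\dot\beta|),\qquad
ED_{ik}=e'(o_i)+o(|\beta-\dot\beta|). \tag{10}
$$

Rank the clusters by $o_i$. Let block $\mathcal C_l$ contain those with ranks in $(\lceil(l-1)g/L\rceil,\lceil lg/L\rceil]$, and set
$$
s_l=u_l-u_{l-1},\qquad W_l=g^{-1}\sum_{l'\ge l}\sum_{i\in\mathcal C_{l'}}(x_i-\bar x).
$$
Then $W_1=0$ and $|W_l|\le C\min(l,L+1-l)/L$. Condition O therefore gives $|W_l|s_l\le C/L$, while $\sum_ls_l\le2\Delta$. By summation by parts and Taylor's theorem,
$$
\begin{aligned}
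g^{-1}\sum_i(x_i-\bar x)e(o_i)
&=\sum_lW_l\{e(u_l)-e(u_{l-1})\}+O(L^{-1})\\
&=\sum_l\frac{W_ls_l}{|\mathcal C_l|}\sum_{i\in\mathcal C_l}e'(o_i)+O(L^{-1}).
\end{aligned}
$$
Take $a_i=gW_ls_l/|\mathcal C_l|$ for $i\in\mathcal C_l$. These vectors are bounded. Since $L^{-1}=o(g^{-1/2})$, (10) now gives (P3). ∎

### A.2. Proof of Theorem 2

Suppose that such an estimator exists. By Lemma 2, there are an integer $N$ and a nonempty open set of pairs $(\beta_1,F)$ on which
$$
P(g^{1/2}|\hat\beta_1-\beta_1|\le N)\ge2/3\quad\text{for all }g\ge N. \tag{11}
$$
Fix a pair in this set and put $\delta=3Ng^{-1/2}$. We construct $F'$ near $F$ such that $(\beta_1+\delta,F')$ is asymptotically indistinguishable from $(\beta_1,F)$.

Regard a function of the random effect $a$ as a function of $v=e^a$. Choose disjoint closed discs $\mathcal D_0,\mathcal D_1$ in the open left half-plane such that $\mathcal D_s$ contains $\{-e^{-o}:o\in U_s\}$ in its interior. Let $\mathcal A_s$ be the space of bounded holomorphic functions outside $\mathcal D_s$ that are real for $v>0$, with supremum norm $\|\cdot\|_s$.

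In a cluster with $x_{i1}=s$, the conditional probability of a response vector is a product of factors $v/(v+e^{-o_{ij}})$ and $e^{-o_{ij}}/(v+e^{-o_{ij}})$. It therefore lies in $\mathcal A_s$ and has norm at most $C_0^{m_U}$, where $C_0$ depends only on the intervals.

For $k_s\in\mathcal A_s$, write $k=k_0+k_1$ and $K=\|k_0\|_0+\|k_1\|_1$. On $[1,2]$, the function $k$ is bounded by $K$ and has Lipschitz constant at most $CK$, and the density of $e^\alpha$ is bounded below. Hence
$$
\sup_{[1,2]}|k|^2\le CK\|k\|_{L^1(F)}.
$$
Let $\Gamma$ be a circle in the open left half-plane with $\mathcal D_1$ inside and $\mathcal D_0$ outside. Apply the maximum principle to $\log|k|$ on the complement of $\mathcal D_0\cup\mathcal D_1\cup[1,2]$ in the Riemann sphere. This gives the two-constants bound
$$
\sup_\Gamma|k|\le\Big(\sup_{[1,2]}|k|\Big)^{2\theta}K^{1-2\theta},
$$
where $2\theta>0$ is the minimum over $\Gamma$ of the harmonic measure of $[1,2]$.

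For $v>0$, Cauchy's formula gives $k_1'(v)=-(2\pi\mathrm i)^{-1}\oint_\Gamma k(\zeta)(\zeta-v)^{-2}d\zeta$. Combining these bounds, for every $0<\rho<1$,
$$
\sup_a|dk_1/da|\le C\|k\|_{L^1(F)}^\theta K^{1-\theta}\le C\{\rho^{-1/\theta}\|k\|_{L^1(F)}+\rho K\}.
$$

The linear functional $\ell(k_0,k_1)=\int\{k_1(e^{a-\delta})-k_1(e^a)\}\,dF(a)$ is bounded by $\delta$ times the right-hand side. By the Hahn–Banach theorem, it extends from the triples $(k_0+k_1,k_0,k_1)$ to $L^1(F)\times\mathcal A_0\times\mathcal A_1$ with the same bound. Hence there is a function $h$ with
$$
\|h\|_\infty\le C\delta\rho^{-1/\theta},\qquad
\Big|\ell(k_0,k_1)-\int kh\,dF\Big|\le C\delta\rho K.
$$
Taking $(k_0,k_1)=(1,0)$ shows that $h$ can be centered under $F$ at the cost of increasing $C$. Put $dF'=(1+h)\,dF$.

Apply the last bound to the conditional probabilities at $\beta_1+\delta$. The probabilities of a cluster's response vector under $(\beta_1+\delta,F')$ and $(\beta_1,F)$ then differ by at most $C\delta\rho C_0^{m_U}$.

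There are at most $2^{m_U}$ response vectors. Under $(\beta_1,F)$, each has probability at least $F[-1,1]\,\Lambda(-1-\Delta')^{m_U}$, where $\Delta'=\max_{o\in U_0\cup U_1}|o|$. The chi-squared divergence for one cluster is therefore at most $C\delta^2\rho^2C_1^{m_U}$, where $C_1>1$ depends only on the intervals.

Take $\rho=C_1^{-m_U}$ and $c=\theta/(2\log C_1)$. Along a subsequence, $\|h\|_\infty\le Cg^{-1/2}C_1^{m_U/\theta}\to0$. Thus $F'$ is eventually a distribution, and $(\beta_1+\delta,F')$ also satisfies (11). The sum of the $g$ divergences is $O(C_1^{-m_U})$, so the total variation distance between the two data distributions tends to zero. The two events in (11) are disjoint, which is a contradiction. ∎

### A.3. Proof of Theorem 3

Write $r=r(\beta)=\tanh(\beta/8)$ and $r_B=r(B)$. For real $a$, let $z(a)=e^{\mathrm i\varphi}$, where $\cos\varphi=\tanh(a/2)$ and $0<\varphi<\pi$. Define
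$$
b_\pm(z)=\frac{z\pm r}{1\pm rz}.
$$
We have $(1-z(a))/(1+z(a))=-\mathrm ie^{-a/2}$ and $(1-r)/(1+r)=e^{-\beta/4}$. It follows that $b_\pm\{z(a)\}=z(a\pm\beta/2)$.

Since $\Lambda(a)=\cos^2(\varphi/2)$, de Moivre's formula gives
$$
\operatorname{Re}z(a)^l=\sum_{j=0}^l(-1)^{l-j}\binom{2l}{2j}\Lambda(a)^j\Lambda(-a)^{l-j}.
$$
For $l\le m$, let $U_{il}$ be the U-statistic in cluster $i$ whose kernel equals $(-1)^{l-j}\binom{2l}{2j}/\binom lj$ when $j$ of its $l$ arguments are one. Its conditional mean is $\operatorname{Re}z(\alpha_i+x_i\dot\beta)^l$.

With $\mathsf h\le\log 2$ the binary entropy at $j/l$, we have $\binom{2l}{2j}\le e^{2l\mathsf h}$ and $\binom lj\ge e^{l\mathsf h}/(l+1)$. Together with Hoeffding's variance bound for U-statistics, this gives
$$
|U_{il}|\le(l+1)2^l,\qquad \operatorname{var}(U_{il}\mid\alpha_i)\le(l/m)(l+1)^24^l. \tag{12}
$$

Given a real polynomial $H$, take the polynomials $P_\pm(v)=\sum_lp_{\pm,l}v^l$ of Lemma 3. In arm $\pm$, use the statistic $\sum_lp_{\pm,l}U_{il}$. Its conditional mean is $h_\pm(\alpha_i+t_i)$, where $h_\pm(a)=\operatorname{Re}P_\pm[b_\pm\{z(a)\}]$. By Lemma 3, Cauchy's estimates and the bound $|z'(a)|\le1/2$, we have, uniformly in $\beta\in\mathcal B$,
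$$
\|h_+-h_-\|_\infty\le Cm^Cr_B^{2m},\qquad h_\pm\to\operatorname{Re}H\circ z\ \text{ uniformly with first derivatives}. \tag{13}
$$

**(c)** Choose $H$ with $\operatorname{Re}H\circ z=\Lambda^k$, and call the resulting statistic $T_{ik}$. The condition $B<\log81$ means that $r_B<1/2$, so we may take $\varrho>2$ in Lemma 3. Then $|p_{\pm,l}|\le C\varrho^{-l}$. By (12), $T_{ik}$ is bounded and has conditional variance $O(1/m)$. With (13), this gives (P1) and (P2). Since $\sum_ix_i=0$, (13) also gives
$$
E\Psi_k=\psi_k(\beta)+o(|\beta-\dot\beta|)+O(m^Cr_B^{2m}).
$$
The last term is $o(g^{-1/2})$ when $\liminf m/\log g>c_B$. So (P3) holds and Lemma 1 applies.

**(a)** Let $\beta'\in\mathcal I_m$, with associated distribution $F'$. Build the statistics at $\beta'$ with $H(z)=z$, and consider the difference between their expectations in the two arms. Under $(\beta',F')$, it is $O(m^Cr_B^{2m})$ by (13). Under $(\dot\beta,F)$, with $\delta=\dot\beta-\beta'$, it equals
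$$
Eh_+(\alpha+\delta/2)-Eh_+(\alpha-\delta/2)+O(m^Cr_B^{2m}).
$$
The derivative $h_+'$ converges uniformly to the derivative of $\tanh(a/2)$. Hence $Eh_+'(\alpha+u)\ge c$ for $|u|\le B$ and large $m$, and so $|\delta|\le Cm^Cr_B^{2m}$.

In particular, $\mathcal I_m$ eventually lies in $[-B',B']$ for any $B'>|\dot\beta|$. Repeating the argument with $B'$ and letting $B'\downarrow|\dot\beta|$ proves the upper bound.

For the lower bound, take $\beta'=\dot\beta+e^{-2\varepsilon m}r(\dot\beta)^{2m}$ with $\varepsilon>0$. Then $\{r(\beta')/r(\dot\beta)\}^{2m}\to1$. By Lemma 4, $\beta'\in\mathcal I_m$ for large $m$.

**(b)** Choose $b\in(0,B)$ with $\liminf m/\log g<c_b$. If a $g^{1/2}$-consistent estimator exists, Lemma 2 gives (11) on a nonempty open subset of $(b,B)\times\mathcal N_\epsilon$. Fix $(\beta,F)$ in this subset and put $\beta'=\beta+3Ng^{-1/2}$. For small $\varepsilon$, the function $h$ in Lemma 4 satisfies
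$$
\|h\|_\infty\le Cg^{-1/2}e^{\varepsilon m}r(b)^{-2m}\to0
$$
along a subsequence. So $(\beta',(1+h)F)$ eventually satisfies (11) and gives the same data distribution as $(\beta,F)$. This is impossible. ∎

### A.4. Proof of Theorem 4

Give $\mathcal M_q$ the complete metric $\int(1+|a|^q)\,d|F-F'|$. The nondegenerate distributions form an open set, in which those with compact support are dense. If the theorem fails, Lemma 2 gives an $N$ and a nonempty open set on which (3) is at most $N$ with probability at least $2/3$, for all $g\ge N$.

Take a compactly supported $F_0$ in this set. Along a subsequence we can choose $\varepsilon=\varepsilon_g$ with
$$
\varepsilon(\log m)^q\to0,\qquad \varepsilon\min(g,m)^{1/2}\to\infty.
$$
Then $F_g=(1-\varepsilon)F_0+\varepsilon\delta_{-2\log m}$ converges to $F_0$. We show that under $F_g$, the probability that (3) is at most $N$ tends to zero.

Let $\pi(S;\mu,\sigma^2)$ be the posterior mean of $\theta$ under the prior $N(\mu,\sigma^2)$, given $S\sim\operatorname{Bin}\{m,\Lambda(\theta)\}$. With $\hat\mu_\pm=\hat\mu\pm\hat\beta/2$, the fixed-effect score equations are
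$$
\hat\mu_\pm=\frac2g\sum_{i\in\text{arm}\,\pm}\pi(S_i;\hat\mu_\pm,\hat\sigma^2). \tag{14}
$$
When (3) is at most $N$, the pairs $(\hat\mu_\pm,\log\hat\sigma^2)$ lie in a fixed compact set. The following estimates are uniform on that set.

The negative log posterior $V$ is convex, and its minimizer $\theta^*$ solves
$$
S-m\Lambda(\theta^*)=(\theta^*-\mu)/\sigma^2.
$$
Suppose that $V''\ge A\ge1$ on $[\theta^*-1,\theta^*+1]$, and write $u=\theta-\theta^*$. Then $uV'(\theta)\ge A\min(u^2,|u|)$. Integration by parts shows that $uV'(\theta)$ has posterior mean one. Hence $|\pi-\theta^*|\le2A^{-1/2}$.

If $S/m$ stays in a compact subset of $(0,1)$, then $\theta^*=\operatorname{logit}(S/m)+O(1/m)$ and we can take $A=cm$. Thus $\pi=\operatorname{logit}(S/m)+O(m^{-1/2})$.

If $S=0$, then $\theta^*\sim-\log m$ and we can take $A=c\log m$. Taking logarithms in the equation for $\theta^*$ gives
$$
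\pi(0;\mu,\sigma^2)=-\log m+\log\log m-\log\sigma^2+o(1). \tag{15}
$$
Apart from the remainder, this does not depend on $\mu$. By symmetry and monotonicity in $S$, we have $\pi=O(\log m)$ for all $S$.

For a cluster drawn from $F_0$, we may therefore replace $\pi$ by $\alpha_i\pm\dot\beta/2$. For a cluster at the atom, $P(S_i>0)=O(1/m)$, and we may replace $\pi$ by its value at $S=0$. In both cases the supremum of the error over the compact set has expectation $O(m^{-1/2})$.

The fraction of clusters at the atom in each arm is $\varepsilon+O_p\{(\varepsilon/g)^{1/2}\}$. Subtracting the two equations (14) and using (15), we find that when (3) is at most $N$,
$$
\hat\beta=(1-\varepsilon)\dot\beta+o_p(\varepsilon)+O_p\{g^{-1/2}+m^{-1/2}+(\varepsilon/g)^{1/2}\log m\}
=\dot\beta-\varepsilon\dot\beta+o_p(\varepsilon).
$$
Since $g^{1/2}\varepsilon\to\infty$ and $\dot\beta\neq0$, the probability of this event tends to zero. ∎

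### A.5. Proof of Theorem 5

**(a)** Here $m_L$ exceeds every power of $g$. Theorem 1 gives $\hat\beta-\dot\beta=O_p(g^{-1/2})$, and Step 1 of Lemma 1 gives $\hat\gamma-\dot\gamma=o_p(1/g)$.

Let $\chi$ be the inverse link and $L=(\log m_L)/4$. Solve $\sum_j\chi(w_{ij}^\top\hat\gamma+\theta)=\sum_jy_{ij}$ for $\theta\in[-\infty,\infty]$, and truncate the root to $[-L,L]$ to obtain $\hat\theta_i$. Let $\hat\sigma^2$ be the sample variance of $\hat\alpha_i=\hat\theta_i-x_i^\top\hat\beta$.

Let $\theta_i=x_i^\top\dot\beta+\alpha_i$, with truncation $\theta_i'$. Replacing $\hat\gamma$ by $\dot\gamma$ moves every $\hat\theta_i$ by $O(|\hat\gamma-\dot\gamma|)$, so we may work at $\dot\gamma$.

The event $\hat\theta_i>\theta_i'+1/g$ requires $\theta_i\le\theta_i'$. It also requires the cluster total to exceed its mean at $\theta_i'$ by $cm_ie^{-L}/g$. The total is stochastically increasing in $\theta_i$, and its variance at $\theta_i'$ is at most $Cm_ie^L$. By Chebyshev's inequality, the event has probability at most $Cg^2m_L^{-1/4}$. The lower tail is treated in the same way. A union bound now gives, uniformly in $i$,
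$$
\hat\alpha_i=\alpha_i+e_i-x_i^\top(\hat\beta-\dot\beta)+O_p(1/g),\qquad |e_i|\le|\alpha_i|1\{|\alpha_i|>L-C\}.
$$

For $F\in\mathcal M_q$, we have $E\alpha^21\{|\alpha|>L-C\}=o(L^{2-q})=o(g^{-1/2})$. The sample covariance of $\alpha_i$ and $x_i$ is $o_p(1)$. Hence $\hat\sigma^2$ differs from the sample variance of the $\alpha_i$ by $o_p(g^{-1/2})$, and the central limit theorem applies.

**(b)** Suppose that a $g^{1/2}$-consistent estimator exists. Lemma 2, with the metric of Section A.4, gives the analogue of (11) on a neighborhood of some $F$. Put $L=2\log n$, $\varepsilon=Ng^{-1/2}L^{-2}$ and
$$
F_s=(1-\varepsilon)F+\varepsilon\delta_{-sL},\qquad s=1,2.
$$
Along a subsequence $\varepsilon L^q\to0$, so both distributions enter the neighborhood. Their variances differ by $\{3N+o(1)\}g^{-1/2}$.

Couple the two samples so that the same clusters fall at the atoms and all other clusters coincide. The data then agree unless some response at an atom is nonzero, which has probability at most $2ne^{\Delta-L}\to0$. This contradicts (11). ∎

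### A.6. Lemmas

**Lemma 1.** *Assume Condition D and (P1)–(P3). There is a sequence $J_g\to\infty$, not depending on $F$ or the true parameter, such that $\hat\beta_{J_g}$ satisfies (2) for every $F$.*

*Proof.* Fix $J$ and let $\mathcal F_J=\{F:F[-J,J]\ge1/2\}$. In Steps 1–3, stochastic orders are uniform over $\mathcal F_J$ and the parameter set.

*Step 1.* In both models, the conditional odds of $(y_{ij},y_{il})=(1,0)$ against $(0,1)$ are $\exp\{(w_{ij}-w_{il})^\top\dot\gamma\}$. So each cluster's term in the gradient of (6) at $\dot\gamma$ has conditional mean zero. Changing one response changes that term by $O(1/m_i)$. By the Efron–Stein inequality, the gradient is $O_p\{(gm_L)^{-1/2}\}$.

On $\mathcal G$, the negative Hessian is at least
$$
cg^{-1}\sum_im_i^{-2}\sum_{j,l}1\{y_{ij}=1,y_{il}=0\}(w_{ij}-w_{il})(w_{ij}-w_{il})^\top.
$$
This matrix has a uniformly positive definite mean by Condition D3, and its entries have variance $O(1/g)$. Strong concavity gives $\hat\gamma-\dot\gamma=O_p\{(gm_L)^{-1/2}\}$. By (P1), we may replace $\hat\gamma$ by $\dot\gamma$ with error $o_p(g^{-1/2})$, uniformly in $\beta$.

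*Step 2.* The derivative $\mu_1'$ has constant sign and is bounded away from zero on bounded sets. Since
$$
(\dot\beta-\beta)^\top\psi_1(\beta)=\frac1{2g^2}\sum_{i,i'}(t_i-t_{i'})\{\mu_1(t_i)-\mu_1(t_{i'})\},
$$
we have $|\psi_1(\beta)|\ge c_0|\beta-\dot\beta|$ for some $c_0>0$.

There are $O(j^{\dim\beta})$ grid points within distance $jg^{-1/2}$ of $\dot\beta$. By Hoeffding's inequality, the probability that
$$
|\Psi_1-E\Psi_1|>Ag^{-1/2}+c_0|\beta-\dot\beta|/4
$$
at some grid point is at most $C\sum_{j\ge0}(j+1)^{\dim\beta}e^{-c(A+j)^2}$. This tends to zero as $A\to\infty$.

Outside this event, (P3) gives $|\Psi_1(\beta)|\ge c_0|\beta-\dot\beta|/2-(A+1)g^{-1/2}$ on the grid. It also gives $|\Psi_1|\le(A+C)g^{-1/2}$ at the grid point nearest to $\dot\beta$. Hence $\tilde\beta-\dot\beta=O_p(g^{-1/2})$.

*Step 3.* At a nonrandom $\beta$ within $O(g^{-1/2})$ of $\dot\beta$,
$$
g^{1/2}\Psi_k(\beta)=g^{-1/2}\sum_i(x_i-\bar x)p(\alpha_i)^k-d_k\Sigma_gg^{1/2}(\beta-\dot\beta)+o_p(1).
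$$
Indeed, the remainder has mean $o(1)$ by (P3) and variance $o(1)$ by (P2). With arbitrarily high probability, $\tilde\beta$ is one of a bounded number of such points, so the expansion also holds at $\tilde\beta$. In the same way, $\bar T_k=Ep(\alpha)^k+o_p(1)$. Hence $\hat V$ and $\hat d$ are consistent, provided in the Poisson case that the approximating degree increases slowly enough.

Let $c=(V+J^{-1}\mathrm{Id})^{-1}d$, $h_J=\sum_kc_kp^k$ and $I_J=c^\top d$. The number $I_J\ge d_1^2/(J+1)$ is bounded away from zero. Substitution in (7) gives
$$
g^{1/2}(\hat\beta_J-\dot\beta)=I_J^{-1}\Sigma_g^{-1}g^{-1/2}\sum_i(x_i-\bar x)h_J(\alpha_i)+o_p(1),\qquad \hat I=I_J+o_p(1). \tag{16}
$$
Choose $J_g\to\infty$ so slowly that both remainders are at most $1/J_g$ with probability at least $1-1/J_g$, uniformly over $\mathcal F_{J_g}$. Every $F$ eventually belongs to $\mathcal F_{J_g}$, so (16) holds with $J=J_g$ for every $F$.

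*Step 4.* We have
$$
I_J=\max_c\,(2c^\top d-c^\top Vc-|c|^2/J).
$$
Thus $\liminf I_J\ge2Eh'-\operatorname{var}h$ for every polynomial $h$ in $p$. Every compactly supported $C^1$ function is a uniform limit of such polynomials, together with its derivative, so the inequality extends to these functions. By Huber's theorem [13, Chapter 4, Theorem 4.2], the supremum of $(Eh')^2/Eh^2$ over compactly supported $C^1$ functions with $Eh^2>0$ equals $I(F)$. Optimizing over the scale of $h$ gives $\liminf I_J\ge I(F)$.

Suppose that $I(F)=\infty$. Since $\operatorname{var}h_J\le I_J$, the leading term in (16) has mean zero and variance $O(1/I_J)\to0$.

Suppose instead that $I(F)<\infty$, and let $s=-f'/f$. Integration by parts gives
$$
I_J\le2Eh_J'-\operatorname{var}h_J=I(F)-E(h_J-Eh_J-s)^2.
$$
So $I_J\to I(F)$ and $h_J-Eh_J\to s$ in $L^2(F)$. We may therefore replace $h_J/I_J$ by $s/I(F)$ in (16). Lindeberg's theorem gives (2). ∎

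**Lemma 2.** *Let $\mathcal X$ be a nonempty open subset of a complete metric space. Suppose that the data $y$ take countably many values, and that $P_{g,\vartheta}(y)$ and $Z_g(y,\vartheta)\in[0,\infty]$ are continuous in $\vartheta\in\mathcal X$. If $Z_g=O_p(1)$ under every $\vartheta$, there are an integer $N$ and a nonempty open subset of $\mathcal X$ on which $P_{g,\vartheta}(Z_g\le N)\ge2/3$ for all $g\ge N$.*

*Proof.* By Fatou's lemma, $P_{g,\vartheta}(Z_g>N)$ is lower semicontinuous in $\vartheta$. The sets
$$
\{\vartheta:P_{g,\vartheta}(Z_g\le N)\ge2/3\text{ for all }g\ge N\},\qquad N=1,2,\ldots,
$$
are therefore closed, and they cover $\mathcal X$. By Baire's theorem, one of them has an interior point. ∎

**Lemma 3.** *Let $H$ be a real polynomial and $1<\varrho<1/r_B$. For each $m$ and $|r|\le r_B$, there are real polynomials $P_\pm$ of degree at most $m$ such that, uniformly in $r$ as $m\to\infty$,*
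$$
\sup_{|v|\le\varrho}|P_\pm(v)-H\{b_\pm^{-1}(v)\}|\to0,\qquad
\sup_{|z|=1}|P_+\{b_+(z)\}-P_-\{b_-(z)\}|\le Cm^Cr_B^{2m}.
$$

*Proof.* If $|r|<r_B^2/2$, the functions $H\circ b_\pm^{-1}$ are holomorphic and bounded on $|v|\le r_B^{-2}$. Their Taylor polynomials of degree $m$ then have both properties. For larger $|r|$, Taylor truncation only gives an error of order $|r|^m$, and we need the errors in the two arms to cancel.

Assume that $r_B^2/2\le|r|\le r_B$. With $v=b_+(z)$, put
$$
\xi=\frac{rz-1}{rz+1}=1-\frac{2(1-rv)}{1-r^2},\qquad
G(\xi)=1+(1-r^4)\frac{(1-\xi)^2}{4\xi}=-r^2b_+(z)b_-(z).
$$
The function $G$ is the generating function of a random walk step that equals each of $\pm1$ with probability $(1-r^4)/4$, and is zero otherwise.

Write $G^m=\sum_{|l|\le m}\pi_l\xi^l$. The sequence $\pi_l$ is symmetric and unimodal, because convolution preserves these two properties together. By the local limit theorem, $\pi_0\asymp m^{-1/2}$ and $\pi_l/\pi_0\to1$ for each fixed $l$, uniformly in $r$. Define
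$$
A(\xi)=\frac12+\sum_{l=1}^m\frac{\pi_l}{\pi_0}\xi^l,\qquad\text{so that}\qquad A(\xi)+A(1/\xi)=\frac{G(\xi)^m}{\pi_0}. \tag{17}
$$
Since $\xi$ is affine in $v$, $A$ is a polynomial of degree at most $m$ in $v$.

Choose $\varrho'\in(\varrho,1/r_B)$. We show that $A$ is uniformly bounded on $|v|\le\varrho'$. On this disc, $\xi$ is bounded and is bounded away from 1. If $|\xi|\le1$, summation by parts and unimodality give $|(1-\xi)A(\xi)|\le2$. If $|\xi|>1$, the identity
$$
|b_-|^2-1=(|b_+|^2-1)/|\xi|^2
$$
shows that $|b_-|\le\varrho'$. Then $|G|\le(r_B\varrho')^2<1$, and (17) reduces the bound to the previous case.

On the nonempty open part of the disc where $|\xi|<1$,
$$
A(\xi)\to\frac{1+\xi}{2(1-\xi)}=\frac{rz}2.
$$
By Vitali's theorem, this convergence holds with all derivatives on $|v|\le\varrho$. Applying the same argument along convergent sequences of $r$ shows that it is uniform in $r$.

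Let $\mathcal L=\xi\,d/d\xi$, which preserves the degree of $A$. In the variable $\zeta=rz$, it is $\frac12(\zeta^2-1)\,d/d\zeta$. Thus $q_j(\zeta)=\mathcal L^j(\zeta/2)$ is a polynomial of exact degree $j+1$ and parity $(-1)^{j+1}$. For $H(z)=q_j(rz)$, take
$$
P_+(v)=(\mathcal L^jA)(\xi),\qquad P_-(v)=(-1)^{j+1}P_+(-v).
$$
The first assertion follows from the convergence just proved and the parity of $q_j$.

Next, $-b_-(z)=b_+(-z)$, and replacing $z$ by $-z$ replaces $\xi$ by $1/\xi$. Applying $\mathcal L^j$ to (17) therefore gives
$$
P_+\{b_+(z)\}-P_-\{b_-(z)\}=\mathcal L^jG^m/\pi_0.
$$
On $|z|=1$ we have $|G|=r^2$, and $\xi$ and $1/\xi$ are bounded. So the right-hand side is $O(m^{j+1/2}r^{2m})$.

Finally, any fixed real polynomial $H$ is a linear combination of a constant and finitely many $q_j(rz)$, with coefficients bounded uniformly in the present range of $r$. ∎

**Lemma 4.** *In the two-arm trial, let $F$ have an almost everywhere positive density and let $\varepsilon>0$. There is a constant $C$ with the following property. For all $m$ and all $\beta,\beta'\in\mathcal B$ with $\beta'\ne0$, there is a function $h$ with*
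$$
\int h\,dF=0,\qquad\|h\|_\infty\le C|\beta-\beta'|e^{\varepsilon m}r(\beta')^{-2m},
$$
*such that $(\beta',(1+h)F)$ and $(\beta,F)$ give the same data distribution whenever $\|h\|_\infty\le1$.*

*Proof.* By symmetry we may take $\beta'>0$. Put $r=r(\beta')$ and $\delta=\beta-\beta'$. Let $\mathcal V_\pm$ be the space of real polynomials of degree at most $m$ in $\Lambda(a\pm\beta'/2)$. For $k=k_++k_-$ with $k_\pm\in\mathcal V_\pm$, define
$$
\ell(k)=\int\{k_+(a+\delta/2)+k_-(a-\delta/2)-k(a)\}\,dF(a).
$$
It suffices to find $h$ of the stated size with $\int kh\,dF=\ell(k)$ for all such $k$.

Let $\tau=\tanh(a/2)$, $\kappa=\coth(\beta'/4)=(r+1/r)/2$ and $\omega=(\tau-\kappa)/(\tau+\kappa)$. The spaces $\mathcal V_+$ and $\mathcal V_-$ consist of the polynomials of degree at most $m$ in $\omega$ and in $1/\omega$, respectively. They share only the constants, so $\ell$ is well defined. We assign the constant term of $k$ to $k_-$. Below, $\|\cdot\|_\infty$ is the supremum over real $a$.

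Substitute $\tau=(z+1/z)/2$. In the unit disc, the only poles of $k$ are at $z=\pm r$, and they have order at most $m$. Hence $k\,(b_+b_-)^m$ is holomorphic there, and it is bounded by $\|k\|_\infty$ by the maximum principle. At $z=\mathrm iy$,
$$
|b_+b_-|=\frac{y^2+r^2}{1+r^2y^2}\ge r^2.
$$
The segment $z=\mathrm iy$, $|y|\le1$, maps onto the imaginary $\tau$-axis together with $\infty$, that is, onto the circle $|\omega|=1$. Thus $|k|\le r^{-2m}\|k\|_\infty$ on this circle, and the same bound holds for each Laurent coefficient of $k$ in $\omega$.

For $0\le\tau\le1$ we have $|\omega|\le1$, which bounds $k_+$. For $-1\le\tau\le0$ we have $|\omega|\ge1$, which bounds $k_-$. Using $k=k_++k_-$ on the other half in each case gives
$$
\|k_\pm\|_\infty\le(m+2)r^{-2m}\|k\|_\infty.
$$
Bernstein's inequality for polynomials gives $\|dk_\pm/da\|_\infty\le(m/2)\|k_\pm\|_\infty$. Therefore
$$
|\ell(k)|\le2m^2|\delta|r^{-2m}\|k\|_\infty. \tag{18}
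$$

It remains to replace the supremum norm by the $L^1(F)$ norm. Write $k=Q(\tau)/(\kappa^2-\tau^2)^m$, where $\deg Q\le2m$. For $0<\rho<1/2$, take an interval $I\subset[-1,1]$ of length $\rho$ containing a maximizer of $|k|$. Since $\kappa\ge\coth(B/4)>1$, the denominator varies on $I$ by a factor of at most $e^{C\rho m}$, where $C$ depends only on $B$.

By Remez's inequality, a polynomial of degree $d$ that is bounded by one on a subset of $I$ of relative measure $1-\rho^2$ is bounded on $I$ by $\{(1+\rho)/(1-\rho)\}^d$. Hence $|k|\ge e^{-C\rho m}\|k\|_\infty$ on a set of Lebesgue measure at least $\rho^3$. Because $F$ has a positive density, all such sets have probability at least $c(\rho,F)>0$. So
$$
\|k\|_\infty\le c(\rho,F)^{-1}e^{C\rho m}\|k\|_{L^1(F)}.
$$
Take $\rho$ small and combine this with (18). The Hahn–Banach theorem extends $\ell$ to $L^1(F)$ with the same norm, and the extension is represented by the required $h$. Since $\ell(1)=0$, we have $\int h\,dF=0$. ∎
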